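\documentclass[12pt]{article}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\dprod}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sharp Distortion of Random Projections of Adjacency Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distance error of the projection $A\mapsto PAP^T$, where the columns of $P$ are random unit vectors in $\R^d$, on an arbitrary finite or infinite family of graphs on $n$ vertices. Up to a universal constant, the error is at most that of the one-sided map $A\mapsto(PA,AP^T)$ plus $(W+\log n)/d$, where $W$ is a Gaussian chaos width of the family. The one-sided error and $W/d$ are also lower bounds for every family, once a single weighted matching is added to it. This is a version of Gordon's theorem for two-sided projections with no logarithmic factors. For $N$ graphs of maximum degree $\Delta$, it lowers Qiu's dimension $\log N/\epsilon^2$ to $D/\epsilon^2+\sqrt{D\log N}/\epsilon$, where $D=\min\{\log N,\Delta\log(en/\Delta)\}$.
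\end{abstract}

\section{Introduction}
A graph can be compressed by giving each vertex a random code $p_i\in\R^d$ and summing $p_ip_j^T$ over its edges. The result is a $d\times d$ matrix that can be updated, queried and added to other such matrices. Qiu \cite[Theorem 7.1]{qiu} states that this projection is a Johnson--Lindenstrauss (JL) map: it preserves the squared distances among $N$ graphs up to a factor $1\pm\epsilon$ when $d$ is of order $\log N/\epsilon^2$.

That bound sees only the number of graphs. It asks for $\log^2N/\epsilon^4$ stored numbers, the square of what an unstructured projection needs, and it says nothing about infinite families. For unstructured Gaussian projections, Gordon's theorem \cite{gordon} replaces the number of points by a geometric quantity, the Gaussian width.

We find the corresponding quantities for the graph projection. Theorem \ref{thm:main} bounds its distortion from above and below, family by family. Theorem \ref{thm:JL} deduces a JL bound that is never worse than Qiu's, up to a constant. For large families of sparse graphs, it makes the size of the projection linear rather than quadratic in $\log N$.

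\section{Related Work}
The projection comes from \cite{qiuTensor,qiu}, and other ways of binding vertex codes are analyzed in \cite{clarkson}. The proof in \cite{qiu} applies Bernstein's inequality to terms that are not independent in general, so we do not use it. Loops must also be excluded from the statement, since $\|PP^T\|_F^2\ge n^2/d$ while $\|I_n\|_F^2=n$.

JL bounds for Kronecker products of independent matrices appear in \cite{iwen,bkw}. For Gaussian factors, the recent bound \cite[Theorem 6]{shestakov} again uses order $\log N/\epsilon^2$ rows in each factor. Other work treats particular models, such as recovery of a matrix with sparse rows and columns \cite{dasarathy} or sparse diagonal matrices \cite{fengler}. Sketches with independent rank-one rows, a different ensemble, are studied on general sets in \cite{chenjin} and on subspaces, up to logarithmic factors, in \cite{beretta}. These papers do not give matching upper and lower bounds for an arbitrary set.

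Our models are the theorems of Chevet and Gordon and the matrix deviation inequality \cite{gordon,liaw,vershynin}. The two quantities in our answer are of familiar kinds. One-sided errors are the subject of \cite{kmr}, and suprema of Gaussian chaos are studied in \cite{talagrand,bmm}. The proof uses Gaussian comparison and chaining, decoupling and coefficient extraction in the style of \cite{decoupling}, and the classical integral solution of Sylvester's equation \cite{bhatia}.

\section{Intuition Behind the Bound}
Write $P^TP=I+E$, so that $E$ holds the dot products of distinct codes. With $\|\cdot\|$ the Frobenius norm,
\begin{equation}\label{eq:expand}
\|PZP^T\|^2-\|Z\|^2=\dprod{E}{ZZ^T+Z^TZ}+\tr(Z^TEZE).
\end{equation}
The first term is the error made by projecting the rows and the columns of $Z$ separately. The second is the interference between the two sides. It is large when some graph in the family aligns with a fixed $d\times d$ matrix after projection. By rotation invariance, only the singular values of that matrix should matter, and this suggests the width $W$ defined below.

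The interference has heavy tails, so a union bound over the family loses too much. We show that, after conditioning on all but one copy of the codes, the heavy tails come from a low-rank piece. We control that piece by Gaussian comparison, with no counting at all, and apply the union bound only to what remains.

\section{Random Projection of Graph Families}
Graphs are directed, have real weights and have no loops, so their adjacency matrices are the real $n\times n$ matrices with zero diagonal. Let $d\ge2$, and let the columns $p_i$ of $P\in\R^{d\times n}$ be independent and uniform on the unit sphere. We compare the projection $\pi$ with its one-sided version:
\[
\pi(A)=\pi_2(A)=PAP^T,\qquad \pi_1(A)=\tfrac1{\sqrt2}(PA,\,AP^T).
\]
Their errors are $e_k(Z)=\|\pi_k(Z)\|^2-\|Z\|^2$. The first term on the right of \eqref{eq:expand} is $2e_1(Z)$. The letters $C,c$ denote positive universal constants that may change from line to line.

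\subsection{Families and Distortion}
A \textbf{normalized family} is a compact set $T$ of adjacency matrices with $0\in T$ and $\max_{X\in T}\|X\|=1$. For a function $f$ on $T-T$ and $\theta>0$, put
\[
[f]_\theta=\sup_{Z\in T-T}\frac{|f(Z)|}{\max\{\|Z\|,\theta\}}.
\]
The \textbf{distortion} of $\pi_k$ on $T$ is
\[
\delta_k(T)=\inf\{\theta>0:\ \E[e_k]_\theta\le\theta\}.
\]
This is the typical size of the largest distance error $m_k=\sup_{Z\in T-T}\big|\|\pi_k(Z)\|-\|Z\|\big|$. Indeed, $m_k\le[e_k]_\theta+\theta$ and $[e_k]_\theta\le2m_k+m_k^2/\theta$, so
\[
\tfrac12\E m_k\le\delta_k(T)\le3(\E m_k^2)^{1/2}.
\]

To control relative errors on a set of graphs, let $T$ be the closure of the set of normalized differences $(A-A')/\|A-A'\|$, together with $0$. For $\theta\le1$, every squared distance in the original set is then preserved up to a factor $1\pm[e_2]_\theta$.

\subsection{Two Widths}
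Gaussian vectors and matrices have independent standard normal entries, and distinct symbols denote independent ones. The Gaussian width of a set is $w(\mathcal A)=\E\sup_{A\in\mathcal A}|\dprod GA|$. With Gaussian vectors $g_a,h_a\in\R^n$, we define the \textbf{chaos width}
\[
W(T)=\max_{\tau\in\R^d,\ \|\tau\|\le1}\ \E\sup_{X\in T}\Big|\sum_{a=1}^d\tau_a\,g_a^TXh_a\Big|.
\]
We identify $\tau$ with a diagonal matrix. Every normalized family has $W(T)\ge2/\pi$.

\section{Scaling Properties of Graph Families}
Both $\delta_1$ and $W$ are much easier to estimate than $\delta_2$. Let $\mathcal N$ be the set of nonzero rows and columns of matrices in $T-T$, scaled to unit length, and put
\[
D(T)=\min\{1+\log|T|,\ w(\mathcal N)^2\}.
\]
The following properties are proved in Appendix \ref{ap:scaling}.

\begin{property}[One-Sided Scaling]\label{prop:one}
If $D(T)\le d$ and $1\le p\le d$, then
\[
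\Big\|\sup_{0\ne Z\in T-T}|e_1(Z)|/\|Z\|^2\Big\|_{L_p}\le C\sqrt{(D(T)+p)/d}.
\]
In particular, $\delta_1(T)\le C\sqrt{D(T)/d}$.
\end{property}

\begin{property}[Width of Finite Families]\label{prop:finite}
If $T$ is finite, then $W(T)\le C\sqrt{D(T)\log|T|}$.
\end{property}

\begin{property}[Width of Matchings]\label{prop:match}
Let $n\ge4$ and $1\le k\le\sqrt n$. If $T$ consists of $0$ and all matchings with $k$ edges of weights $\pm k^{-1/2}$, then $W(T)\ge c\sqrt k\log n$.
\end{property}

\section{A Sharp Johnson--Lindenstrauss Theorem for Graphs}
\subsection{Distortion of an Arbitrary Family}

\begin{theorem}[Distortion of Random Projections]\label{thm:main}
Let $T$ be a normalized family and $\ell=1+\log\min\{n,|T|\}$.
\begin{enumerate}
\item If
\begin{equation}\label{eq:theta}
\delta_1(T)+\frac{W(T)+\ell}{d}\le\theta\le1,
\end{equation}
then $\delta_2(T)\le C\theta$. Moreover, $[e_2]_\theta\le C([e_1]_\theta+\theta)$ with probability at least $1-Ce^{-\theta d}$.
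\item Conversely, $\delta_1(T)\le C(\delta_2(T)+1/d)$. If $d\ge\log n$ and $\delta_2(T)\le1$, then also $W(T)\le Cd$.
\item If $d\ge\log n$, there is a weighted matching $Y$ of norm one, on at most $d$ new vertices, such that $T^+=T\cup\{Y\}$ satisfies $\delta_1(T^+)=\delta_1(T)$, $W(T^+)\le W(T)+1$ and
\[
\delta_2(T^+)\ge c\min\Big\{1,\ \delta_1(T)+\frac{W(T)}d\Big\}.
\]
\end{enumerate}
\end{theorem}

The additive term $\ell$ is absorbed whenever $W(T)\ge c\log n$. This holds, for example, if $T$ contains all single edges, which are the graphs used in edge queries. For every such family and $\log n\le d\le n$, parts 1 and 3 give
\[
\delta_2(T^+)\asymp\delta_1(T)+\frac{W(T)}d
\]
with universal constants, provided the right side is at most $c$.

\subsection{Random Projections of $N$ Graphs}

\begin{theorem}[Improved JL Map]\label{thm:JL}
Let $A_1,\dots,A_N$ be $N\ge2$ graphs on $n$ vertices with in- and out-degrees at most $\Delta$, where $1\le\Delta\le n$. Put $D=\min\{\log N,\Delta\log(en/\Delta)\}$. If $0<\epsilon\le1$ and
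\[
d\ge C\Big(\frac D{\epsilon^2}+\frac{\sqrt{D\log N}}{\epsilon}\Big),
\]
then with probability at least $1-Ce^{-c\epsilon^2d}$,
\[
(1-\epsilon)\|A_i-A_j\|^2\le\|\pi(A_i)-\pi(A_j)\|^2\le(1+\epsilon)\|A_i-A_j\|^2\quad\text{for all }i,j.
\]
\end{theorem}

Since $D\le\log N$, this contains Qiu's statement for all loopless graphs. When $\log N\ge D/\epsilon^2$, the projection needs only $O(D\log N/\epsilon^2)$ entries.

The factor $D$ in this count cannot be removed. Take $T$ as in Property \ref{prop:match}, with $\log n\le d\le n$, and regard $T^+$ as the list of graphs. Then $\Delta=1$, $D\le C\log n$ and $\log N\le Ck\log n$. By \eqref{eq:probe} and \eqref{eq:polar} below, the largest relative error has expectation at least $c\sqrt k\log n/d\ge c\sqrt{D\log N}/d$.

\section{Discussion}
The projection has two limits on its capacity. The codes must be long enough to embed the rows and columns of the graphs, and $d$ must exceed the chaos width. Theorem \ref{thm:main} shows that, apart from the additive term $\ell/d$, there is no other obstruction.

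Two qualifications apply to the converse. Our lower bound of order $W/d$ uses the added matching, and without it we claim only that $d\ge cW$ is necessary. Also, when $T$ is a set of normalized differences, $\delta_2(T)$ measures the distances between those differences as well as their lengths. Hypergraphs remain open, because our argument relies on the singular value decomposition.

\begin{appendices}
\section{Scaling Theorems}\label{ap:scaling}
We write $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, extended by zeros. The Gaussian matrices $\Xi,\Xi'$ always have $r$ rows. All index sets are bounded.

\subsection{Auxiliary Facts on Gaussian and Spherical Vectors}
We use the following standard results \cite{vershynin}.
\begin{itemize}
\item[(G1)] \emph{Sudakov--Fernique.} If $\|\phi(t)-\phi(t')\|\le\sum_{j\le3}\|\psi_j(t)-\psi_j(t')\|$ for all $t,t'$, and the range of $\phi$ is symmetric about $0$, then $w(\{\phi(t)\})\le2\sum_jw(\{\psi_j(t)\})$.
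\item[(G2)] \emph{Concentration.} An $L$-Lipschitz function $f$ of a Gaussian matrix has $\|f-\E f\|_{L_p}\le CL\sqrt p$. For $m$ such functions, $\E\max_if_i\le\max_i\E f_i+L\sqrt{2\log m}$.
\item[(G3)] \emph{Sudakov.} A $\rho$-separated set of $m$ points has width at least $c\rho\sqrt{\log m}$.
\item[(G4)] An $a\times b$ Gaussian matrix has $\E\|G\|_\op\le\sqrt a+\sqrt b$. For fixed $B$, $\E\|B\Xi^T\|\ge\sqrt{2r/\pi}\,\|B\|$.
\item[(G5)] \emph{Gordon.} If $G$ has $d$ rows and $\mathcal N$ is a set of unit vectors, then $\sup_{x\in\mathcal N}|\|Gx\|-\sqrt d|$ has $L_p$ norm at most $C(w(\mathcal N)+\sqrt p)$.
\end{itemize}
Let $\kappa$ be the mean length of a Gaussian vector in $\R^d$. Then $d-1\le\kappa^2\le d$.

\begin{lemma}\label{lem:sphere}
Let $F$ map $d\times n$ matrices to a normed space. Suppose $F$ is affine in each column and homogeneous of degree $k\le4$. Then, for $p\ge1$,
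\[
\kappa^k\|F(P)\|_{L_p}\le\|F(G)\|_{L_p},\qquad \E\|F(G)\|\le C(d+\log n)^{k/2}\,\E\|F(P)\|.
\]
\end{lemma}
\begin{proof}
Write the columns of $G$ as $t_ip_i$, with lengths $t_i$ independent of $P$. Then $\E[F(G)\mid P]=\kappa^kF(P)$, which gives the first bound. The function $t\mapsto\E_P\|F(t_1p_1,\dots,t_np_n)\|$ is even and convex in each coordinate, so it is at most $\max_it_i^k\,\E\|F(P)\|$. Now use (G2).
\end{proof}

\subsection{Property \ref{prop:one}: One-Sided Scaling}
For a unit vector $x$, the Gaussian counterpart of $x^TEx$ is
\[
\sum_{i\ne j}x_ix_j\dprod{g_i}{g_j}=(\|Gx\|^2-d)-\E_S(\|GSx\|^2-d),
\]
where $S$ is a diagonal matrix of random signs. Since $GS$ is Gaussian, Lemma \ref{lem:sphere} and (G5) give, for any set $\mathcal U$ of unit vectors,
\[
\big\|\sup_{x\in\mathcal U}|x^TEx|\big\|_{L_p}\le C(u+u^2),\qquad u=\frac{w(\mathcal U)+\sqrt p}{\sqrt d}.
\]
The ratio $e_1(Z)/\|Z\|^2$ is an average of $x^TEx$ over the normalized rows and columns of $Z$. If $D(T)=w(\mathcal N)^2$, take $\mathcal U=\mathcal N$. Otherwise, use singletons and Minkowski's inequality to bound each ratio in $L_{p+D(T)}$. Taking the maximum of at most $|T|^2$ ratios costs a factor at most $e^2$. The bound on $\delta_1$ follows because $\|Z\|\le2$. \qed

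\subsection{Properties \ref{prop:finite} and \ref{prop:match}: Chaos Widths}
By (G2), $\E\sup_{X\in T}\|Xh\|^2\le C(1+\log|T|)$. The same quantity is at most $\E\sup_{x\in\mathcal N}\dprod xh^2\le Cw(\mathcal N)^2$. Given the $h_a$, the sum $\sum_a\tau_ag_a^TXh_a$ is Gaussian with variance $\sum_a\tau_a^2\|Xh_a\|^2$. The largest of these variances has mean at most $CD(T)$, so (G2) proves Property \ref{prop:finite}.

For Property \ref{prop:match}, take $\tau=(1,0,\dots,0)$ and form $k$ pairs of disjoint groups of $\lfloor n/2k\rfloor$ vertices. In each pair, join the vertex of the first group with the largest $|g_i|$ to the vertex of the second with the largest $|h_j|$, using the sign of $g_ih_j$. Each edge contributes at least $ck^{-1/2}\log n$ in expectation. \qed

\section{JL Theorem for Graph Families}
Call a set $\mathcal X$ of $n\times n$ matrices \textbf{$r$-regular}, for an integer $1\le r\le d$, if
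\[
\E\sup_{X\in\mathcal X}\big(\|\Xi X\|^2+\|X\Xi^T\|^2\big)\le r\qquad\text{and}\qquad W(\mathcal X)\le r.
\]
Its elements then have norm at most one. For any set $\mathcal A$ of matrices of a common shape, put
\[
s_r(\mathcal A)=\frac1r\,\E\sup_{A\in\mathcal A}\|\Xi A\Xi'^T\|.
\]
We first show that regular sets have bounded $s_r$. We then bound the interference term on one regular set, and finally sum over scales.

\subsection{Regular Sets Have Bounded Expansion}

\begin{lemma}\label{lem:frame}
Consider any set of triples $(U,\mu,Q)$, where $U$ has $r$ orthonormal columns, $\mu$ is diagonal and nonnegative, and $\|Q\|_\op\le1$. Then
\[
w(\{U\mu Q\})\le C\,w(\{U\mu\})+C\,w(\{\mu Q\}).
\]
Consequently, every set $\mathcal M$ of matrices of rank at most $r$ satisfies
\begin{equation}\label{eq:rank}
w(\mathcal M)\le C\,\E\sup_{M\in\mathcal M}\|\Xi M\|_*+C\,\E\sup_{M\in\mathcal M}\|M\Xi'^T\|_*.
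\end{equation}
\end{lemma}
\begin{proof}
We may close the set under $U\mapsto-U$. The column norms of $U\mu$ are the entries of $\mu$, so $\|\mu-\tilde\mu\|\le\|U\mu-\tilde U\tilde\mu\|$ for any two triples. Hence
\begin{align*}
\|U\mu Q-\tilde U\tilde\mu\tilde Q\|&\le\|(U-\tilde U)\mu\|+\|\mu Q-\tilde\mu\tilde Q\|\\
&\le2\|U\mu-\tilde U\tilde\mu\|+\|\mu Q-\tilde\mu\tilde Q\|,
\end{align*}
and (G1) applies. For \eqref{eq:rank}, pad with zeros if necessary and take singular value decompositions $M=U\mu V^T$. Then $|\tr(\Xi U\mu)|=|\tr(\Xi MV)|\le\|\Xi M\|_*$, and likewise for $\mu V^T$.
\end{proof}

The next lemma removes a supremum over the orthogonal group $O(r)$.

\begin{lemma}\label{lem:rotation}
Let $Z$ range over a set of $r\times n$ matrices of norm at most $z$. Let $U$ range over $O(r)$, and $\tau$ over nonnegative diagonal matrices with $\|\tau\|\le1$. For every $\eta>0$,
\[
w(\{U\tau Z\})\le C\Big(w(\{\tau Z\})+\frac{z\sqrt r}\eta+\eta\,\E\sup_Z\|\Xi Z^T\|\Big).
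\]
\end{lemma}
\begin{proof}
Assume $z>0$. Put $\lambda=\eta/z$, $B=\lambda Z$ and
\[
Q=\int_0^\infty e^{-t\tau^2}\tau Be^{-tB^TB}\,dt.
\]
Differentiating the integrand gives $\tau B=\tau^2Q+QB^TB$. For unit vectors $x,y$,
\[
|x^TQy|^2\le\int_0^\infty\|\tau e^{-t\tau^2}x\|^2dt\int_0^\infty\|Be^{-tB^TB}y\|^2dt\le\tfrac14.
\]
Thus $\tau Z=\lambda^{-1}\tau^2Q+RZ$, where $R=\lambda QZ^T$ has $\|R\|\le\eta$. Both $w(\{URZ\})$ and $w(\{RZ\})$ are at most $b=\eta\,\E\sup\|\Xi Z^T\|$. Lemma \ref{lem:frame} now gives
\[
w(\{U\tau Z\})\le b+C\lambda^{-1}w(\{U\tau^2\})+C\lambda^{-1}w(\{\tau^2Q\}).
\]
Since $\|U\tau^2\|_*\le1$, (G4) gives $w(\{U\tau^2\})\le2\sqrt r$. Finally, $\lambda^{-1}w(\{\tau^2Q\})\le w(\{\tau Z\})+b$.
\end{proof}

\begin{theorem}\label{thm:chevet}
If $\mathcal X$ is $r$-regular, then $s_r(\mathcal X)\le C$. Moreover, for $d\times n$ Gaussian matrices $G,H$ and each fixed diagonal $\tau$ with $\|\tau\|\le1$,
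\begin{equation}\label{eq:moment}
\big\|\sup_{X\in\mathcal X}|\tr(\tau GXH^T)|\big\|_{L_r}\le Cr.
\end{equation}
\end{theorem}
\begin{proof}
We start with \eqref{eq:moment}. Given $H$, the supremum is Lipschitz in $G$ with constant $L(H)=\sup_X\|XH^T\tau\|$. We have $\E L^2\le\E\sup_X\|Xh\|^2\le r$, and $L$ is $1$-Lipschitz, so $\|L\|_{L_r}\le C\sqrt r$. The conditional mean of the supremum has expectation at most $W(\mathcal X)\le r$. It is Lipschitz in $H$ with constant $\E\sup_X\|\tau GX\|\le\sqrt r$. Two applications of (G2) give \eqref{eq:moment}.

Put $\Phi=rs_r(\mathcal X)$. By the singular value decomposition,
\[
\|\Xi X\Xi'^T\|=\sup_{U,\tau,V}\dprod{\Xi}{U\tau V^T\Xi'X^T},
\]
with $U,V\in O(r)$ and $\tau$ as in Lemma \ref{lem:rotation}. Condition on $\Xi'$ and apply that lemma to the matrices $Z=V^T\Xi'X^T$. This gives
\[
\Phi\le C(\Phi_1+r/\eta+\eta\Phi),\qquad\Phi_1=\E\sup_{V,\tau,X}|\dprod{\Xi'}{V\tau\Xi X}|.
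\]
Now condition on $\Xi$ and apply it to $Z=\Xi X$:
\[
\Phi_1\le C(\Phi_2+r/\eta+\eta\Phi),\qquad\Phi_2=\E\sup_{\tau,X}|\tr(\tau\Xi X\Xi'^T)|.
\]
At the cost of a factor $2$, we can restrict $\tau$ to a $\frac12$-net of the unit sphere of $\R^r$ with at most $5^r$ points. So $\Phi_2\le Cr$ by \eqref{eq:moment}. Choosing a small constant $\eta$ and absorbing the terms $\eta\Phi$ gives $\Phi\le Cr$.
\end{proof}

\subsection{Splitting Off a Low-Rank Piece}
Write $M=M^\hd+M^\tl$, where $M^\hd$ keeps the first $r$ terms of a singular value decomposition of $M$.

\begin{lemma}\label{lem:split}
Let $H$ be Gaussian, and let $M=AHB^T$ with $A\in\mathcal A$ and $B\in\mathcal B$. Put $s=s_r(\mathcal A)s_r(\mathcal B)$. With suprema taken over $A$ and $B$,
\begin{gather}
\E\sup\|\Xi M\|_*+\E\sup\|M\Xi'^T\|_*\le Crs,\label{eq:nuclear}\\
\E\,w(\{M^\hd\})\le Crs,\qquad\E\sup\|M^\tl\|\le Cs.\label{eq:split}
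\end{gather}
\end{lemma}
\begin{proof}
By scaling, assume $s_r(\mathcal A)=s_r(\mathcal B)=1$. Jensen's inequality and (G4) show that $\E\sup\|\Xi A\|$ and $\E\sup\|A\Xi^T\|$ are at most $2\sqrt r$, and that $\|A\|\le2$. The same holds for $\mathcal B$.

\emph{The head.} We have $\|\Xi M\|_*=\sup_{\|O\|_\op\le1}\dprod{H}{A^T\Xi^TOB}$, and the matrices $A^T\Xi^TOB$ have rank at most $r$. Apply \eqref{eq:rank} given $\Xi$, and use $\|FF'\|_*\le\|F\|\|F'\|$:
\[
\E\sup\|\Xi M\|_*\le C\,\E\sup\|\Xi A\Xi'^T\|\|B\|+C\,\E\sup\|\Xi A\|\|B\Xi'^T\|\le Cr.
\]
Transposing completes \eqref{eq:nuclear}. The head equals both $M\Pi$ and $\Pi'M$ for suitable orthogonal projections. Therefore $\|\Xi M^\hd\|_*\le\|\Xi M\|_*$ and $\|M^\hd\Xi'^T\|_*\le\|M\Xi'^T\|_*$. Another use of \eqref{eq:rank} gives the first half of \eqref{eq:split}.

\emph{The tail.} For $0<t\le2$, let $A_t$ be $A$ with its singular values above $t$ replaced by zero, and define $B_t$ in the same way. Put
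\[
\xi=\sup_{t,A,B}\ t^{-1}\sigma_r(A_tHB_t^T).
\]
Bounding $r\sigma_r$ by the sum of the first $r$ singular values gives $r\xi\le\sup\dprod H{F^TF'/t}$. Here $F=OA_t$ and $F'=O'B_t$, and $O,O'$ range over matrices with $r$ rows and operator norm at most one. Both $F$ and $F'$ have operator norm at most $t$. For two choices of the parameters with $\tilde t\le t$, it follows that
\[
\Big\|\frac{F^TF'}t-\frac{\tilde F^T\tilde F'}{\tilde t}\Big\|\le\|F-\tilde F\|+\|F'-\tilde F'\|+\sqrt r\,|t-\tilde t|,
\]
where the last term uses $\|\tilde F^T\tilde F'\|\le\sqrt r\,\tilde t^{\,2}$. Since $A_t$ is a projection times $A$, we have $|\dprod\Xi F|\le\sqrt r\|A\Xi^T\|$. Thus $w(\{F\})\le2r$, and likewise $w(\{F'\})\le2r$. By (G1), $\E\xi\le C$.

Fix $A$, $B$ and $j\ge0$, and let $t_j=\max\{\sigma_{j+1}(A),\sigma_{j+1}(B)\}$. For $t\ge t_j$, the matrix $M-A_tHB_t^T$ has rank at most $2j$. Hence $\sigma_{r+2j}(M)\le\xi t_j$, and
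\[
\|M^\tl\|^2\le2\xi^2\sum_{j\ge0}t_j^2\le2\xi^2(\|A\|^2+\|B\|^2)\le16\xi^2.\qedhere
\]
\end{proof}

\subsection{The Interference Term at One Scale}
For $d\times n$ Gaussian matrices $G_1,\dots,G_4$, define the bilinear form
\[
\Lambda(X,Z)=d^{-2}\dprod{G_1XG_2^T}{G_3ZG_4^T}.
\]

\begin{theorem}\label{thm:scale}
Let $\mathcal X$ be $r$-regular and $\mathcal D\subseteq\mathcal X$. Suppose that either $\log|\mathcal D|\le C_0r^2$ or $r=d$. Then
\[
\zeta=\frac dr\sup_{X\in\mathcal X,\,Z\in\mathcal D}|\Lambda(X,Z)|
\]
satisfies $\E(\zeta-C_1)_+\le C_1e^{-r}$, where $C_1$ depends only on $C_0$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $C_0$. We first show that $\E\zeta\le C$. If $r=d$, Cauchy--Schwarz and Theorem \ref{thm:chevet} give $\E\zeta\le s_d(\mathcal X)^2\le C$.

Otherwise, condition on $\mathcal K=\{G_3ZG_4^T:Z\in\mathcal D\}$, and write $G=G_1$, $H=G_2$. We claim that
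\begin{equation}\label{eq:pair}
\E_{G,H}\sup_{S\in\mathcal K,\,X\in\mathcal X}|\dprod G{SHX^T}|\le Cr\,s_r(\mathcal K).
\end{equation}
Scale so that $s_r(\mathcal K)=1$, which gives $\|S\|\le2$. Put $M=SHX^T$ and
\[
f_S(H)=\E_G\sup_X|\dprod G{SHX^T}|.
\]
Split $M$ into its head and tail, and apply (G2) to the $|\mathcal K|$ functions $G\mapsto\sup_X|\dprod G{M^\tl}|$. Each has mean at most $f_S(H)+w(\{M^\hd\})$, so
\[
\E_G\sup_{S,X}|\dprod GM|\le2w(\{M^\hd\})+Cr\sup_{S,X}\|M^\tl\|+\max_Sf_S(H).
\]
By \eqref{eq:split} and Theorem \ref{thm:chevet}, the first two terms have mean at most $Cr$. For the third, use $f_S\le f_{S^\hd}+f_{S^\tl}$.

Write $S^\hd=UU^TS$, where $U$ has $r$ orthonormal columns. For each fixed $S$, the matrix $U^TG$ is Gaussian with $r$ rows. So $f_{S^\hd}(H)\le\E_\Xi\sup_X\|M\Xi^T\|_*$, and \eqref{eq:nuclear} gives $\E\max_Sf_{S^\hd}\le Cr$.

By rotation invariance, $\E f_{S^\tl}\le2W(\mathcal X)\le2r$. The function $f_{S^\tl}$ is Lipschitz with constant $\E\sup_X\|(S^\tl)^TGX\|$. The positive semidefinite matrix $\frac r4S^\tl(S^\tl)^T$ has operator norm at most $1$ and trace at most $r$. It is therefore a convex combination of orthogonal projections of rank at most $r$, and
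\[
\E\sup_X\|(S^\tl)^TGX\|^2\le\frac4r\,\E\sup_X\|\Xi X\|^2\le4.
\]
By (G2), $\E\max_Sf_{S^\tl}\le Cr$. This proves \eqref{eq:pair}.

Given $\Xi$, the product $\Xi G_3$ is distributed as $(\Xi\Xi^T)^{1/2}$ times an $r\times n$ Gaussian matrix. The same holds for $\Xi'G_4$. Hence $\E s_r(\mathcal K)\le4d\,s_r(\mathcal X)\le Cd$ by (G4). Together with \eqref{eq:pair}, this gives $\E\zeta\le C$.

For the tail bound, place $m=\lceil e^r\rceil$ copies of $\mathcal X$ and $\mathcal D$ on disjoint vertex sets. By (G2) and \eqref{eq:moment}, the union of the copies of $\mathcal X$ is a constant multiple of an $r$-regular set. The logarithm of $|\mathcal D|$ grows by at most $2r$. The bound just proved therefore gives $\E\max_{i\le m}\zeta_i\le b$ for independent copies $\zeta_i$ of $\zeta$ and a constant $b$. By Markov's inequality and independence,
\[
b\ge\sum_i\E\big[\zeta_i\mathbf 1\{\zeta_i>2b,\ \max_{j\ne i}\zeta_j\le2b\}\big]\ge\frac m2\,\E(\zeta-2b)_+.\qedhere
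\]
\end{proof}

\subsection{Summing over Scales}

\begin{theorem}\label{thm:chain}
Under \eqref{eq:theta}, the function $\Lambda(Z)=\Lambda(Z,Z)$ satisfies
\[
\E\big([\Lambda]_\theta-C\theta\big)_+\le C\theta e^{-\theta d}.
\]
\end{theorem}
\begin{proof}
Condition \eqref{eq:theta} gives $\E[e_1]_\theta\le\theta$ and $1\le\ell\le\theta d$. Let $\rho_j=2^{-j}$, and let $J\ge0$ be the first index with $\rho_J\le16\theta$. Put $r_j=\lceil\theta d/\rho_j\rceil$ for $j<J$, and $r_J=d$. For all $j\le J$,
\[
\rho_j\ge\theta,\qquad \ell\le\theta d/\rho_j\le r_j\le\min\{d,\ 16\theta d/\rho_j\}.
\]

\emph{Regularity.} Let $\mathcal Z_j=\{Z\in T-T:\|Z\|\le4\rho_j\}$ and $\mathcal X_j=\mathcal Z_j+\mathcal Z_j$. We claim that $\mathcal X_j/(C\rho_j)$ is $r_j$-regular. Since $W(\mathcal Z_j)\le2\theta d\le2\rho_jr_j$, it suffices to show that, when $\Xi$ has $r_j$ rows,
\begin{equation}\label{eq:regular}
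\E\sup_{Z\in\mathcal Z_j}\dprod{\Xi^T\Xi}{ZZ^T+Z^TZ}\le C\rho_j^2r_j.
\end{equation}
If $|T|\le n$, this follows from (G2), because $\log|\mathcal Z_j|\le2r_j$. Otherwise $\log n\le r_j\le d$. The diagonal of $\Xi^T\Xi$ then contributes at most $C\rho_j^2(r_j+\log n)$. Its off-diagonal part is a sum of independent centered terms, one per row, so its contribution can only grow if we use $d$ rows. By Lemma \ref{lem:sphere}, that contribution is at most
\[
Cd\,\E\sup_{Z\in\mathcal Z_j}|e_1(Z)|\le Cd\theta\rho_j\le C\rho_j^2r_j.
\]
This proves \eqref{eq:regular}.

\emph{Nets.} Let $T_0=\{0\}$. For $1\le j\le J$, let $T_j$ be a maximal $\rho_j$-separated subset of $T$, and note that $\rho_j>8\theta$. With probability at least $\frac12$ we have $[e_1]_\theta\le2\theta$, and then $\pi_1(T_j)$ is $\rho_j/2$-separated. By (G3), Lemma \ref{lem:sphere}, and the choice $\tau_a=d^{-1/2}$ in the definition of $W$,
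\[
c\rho_j\sqrt{\log|T_j|}\le\E w(PT)+\E w(TP^T)\le CW(T)\le C\theta d.
\]

\emph{Chaining.} Let $Z=X-X'$ with $X,X'\in T$, and let $i\le J$ be the largest index with $\|Z\|\le2\rho_i$. Then $\rho_i\le16\max\{\|Z\|,\theta\}$. Let $X_j,X_j'\in T_j$ be nearest points to $X,X'$. Put $R_i=Z$, and $R_j=Z-(X_j-X_j')$ for $j>i$.

We have $R_j\in\mathcal X_j$. Each difference $R_j-R_{j+1}$ lies in a set $\mathcal D_j\subseteq\mathcal X_j$ that does not depend on $Z$ and has at most $2|T_j|^2|T_{j+1}|^2$ elements. Thus $\log|\mathcal D_j|\le Cr_j^2$. By bilinearity,
\[
\Lambda(Z)=\sum_{j=i}^{J-1}\big(\Lambda(R_j-R_{j+1},R_j)+\Lambda(R_{j+1},R_j-R_{j+1})\big)+\Lambda(R_J,R_J).
\]
Set $\mathcal D_J=\mathcal X_J$, and let $\theta\rho_j\zeta_j$ be the supremum of $|\Lambda|$ on $(\mathcal X_j\times\mathcal D_j)\cup(\mathcal D_j\times\mathcal X_j)$. Summing a geometric series gives $[\Lambda]_\theta\le C\theta\max_j\zeta_j$.

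The law of $\Lambda$ is symmetric in its two arguments, and $\rho_j^2r_j/d\le16\theta\rho_j$. Theorem \ref{thm:scale} therefore gives $\E(\zeta_j-C)_+\le Ce^{-r_j}$. Since $r_j\ge2^j\theta d$, these bounds sum to at most $Ce^{-\theta d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Consider
\[
\tr(Z^TEZE)=\sum_{i,j,i',j'} Z_{ij}Z_{i'j'}E_{ii'}E_{jj'}.
\]
Both $Z$ and $E$ have zero diagonal, so the only possible coincidences of indices are $i=j'$ and $j=i'$. Thus \eqref{eq:expand} becomes
\begin{equation}\label{eq:sigma}
e_2=2e_1+\Sigma_4+2\Sigma_3+\Sigma_2,
\end{equation}
where $\Sigma_4$ collects the terms with four distinct indices, and
\[
\Sigma_3=\sum_{a,b,c\text{ distinct}}Z_{ab}Z_{bc}E_{ab}E_{bc},\qquad\Sigma_2=\sum_{a,b}Z_{ab}Z_{ba}E_{ab}^2.
\]
Both $|\Sigma_2|$ and $|\tr Z^2|$ are at most $\|Z\|^2$. Writing $(\cdot)_b$ for the $b$th column, we also have
\[
\Sigma_3+\Sigma_2=\sum_b\dprod{p_b}{(PZ)_b}\dprod{p_b}{(PZ^T)_b},\qquad\dprod E{Z^2}+\tr Z^2=\tr(PZZP^T).
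\]
Each of these is at most $\|PZ\|\|ZP^T\|\le\|\pi_1(Z)\|^2$ in absolute value. Hence
\begin{equation}\label{eq:crude}
|\Sigma_3|,\ |\Sigma_2|,\ |\dprod E{Z^2}|,\ |\tr Z^2|\ \le\ 2\|Z\|^2+|e_1(Z)|.
\end{equation}

\subsubsection*{Part 1}
Realize $P$ by normalizing the columns of $(G_1+G_2+G_3+G_4)/2$. If $g,g'$ are the $i$th columns of two different $G_k$, then
\[
\E[g\mid P]=\tfrac\kappa2p_i,\qquad\E[gg'^T\mid P]=\tfrac14(dp_ip_i^T-I).
\]
We have $\Lambda(Z)=d^{-2}\sum Z_{ij}Z_{i'j'}(G_1^TG_3)_{ii'}(G_2^TG_4)_{jj'}$. Let $\Lambda_0(Z)$ be this sum restricted to $i\ne i'$ and $j\ne j'$. Put $\beta=d/\kappa^2\in[1,1+2/d]$. Taking conditional expectations term by term gives
\[
\Psi:=16\beta^2\,\E[\Lambda_0\mid P]=\Sigma_4+2\beta\Big(\Sigma_3-\frac{\dprod E{Z^2}}d\Big)+\beta^2\Big(\Sigma_2-\frac{\tr Z^2}d\Big).
\]
By \eqref{eq:sigma} and \eqref{eq:crude},
\begin{equation}\label{eq:final}
[e_2]_\theta\le C[e_1]_\theta+C/d+[\Psi]_\theta.
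\end{equation}

Multiplying the columns of $G_1$ and $G_3$ by the same random signs preserves their joint law. Averaging over these signs leaves exactly the terms with $i=i'$. The same applies to $G_2,G_4$ and $j=j'$. So $\Lambda_0/4$ is an average of functions distributed as $\pm\Lambda$. Jensen's inequality and Theorem \ref{thm:chain} give
\[
\E([\Psi]_\theta-C\theta)_+\le C\theta e^{-\theta d}.
\]
Taking expectations in \eqref{eq:final} gives $\E[e_2]_\theta\le C\theta$. Since $[e_2]_\theta$ is nonincreasing in $\theta$, it follows that $\delta_2(T)\le C\theta$. Markov's inequality gives the probability bound. \qed

\subsubsection*{Parts 2 and 3}
Fix $u\in[0,1]$. Independently for each code, keep it with probability $(u+u^2)/2$, negate it with probability $(u-u^2)/2$, and redraw it otherwise. The new codes $\tilde p_i$ have the original law, and
\[
\E[\tilde p_i\mid P]=u^2p_i,\qquad\E[\tilde p_i\tilde p_i^T\mid P]=up_ip_i^T+(1-u)I/d.
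\]
By \eqref{eq:sigma}, the conditional mean of the new error $e_2$ is
\[
2u^4e_1+u^8\Sigma_4+2u^5\Sigma_3+\frac{2(u^4-u^5)}d\dprod E{Z^2}+u^2\Sigma_2+\frac{1-u^2}d\tr Z^2.
\]
For each $u$, its $[\cdot]_\theta$ norm has mean at most $\E[e_2]_\theta$. Its coefficient of $u^4$ is $2e_1+\frac2d\dprod E{Z^2}$, and this is a fixed linear combination of its values at nine points of $[0,1]$. Using \eqref{eq:crude} and $d\ge2$, we obtain $\E[e_1]_\theta\le C\,\E[e_2]_\theta+8/d$ for all $\theta>0$. This proves the first claim of part 2.

Now assume $d\ge\log n$ and put $m=\lfloor d/2\rfloor$. Split a maximizer in the definition of $W(T)$ into three blocks of length at most $m$. One block, after normalization, is a unit vector $\tau\in\R^m$ that achieves at least $W(T)/3$. Let $Y$ be a matching with weights $\tau$ on $2m$ new vertices.

Clearly $W(T^+)\le W(T)+1$. The matrix $YY^T+Y^TY$ is diagonal, and the vertices of $Y$ are new. So $e_1(X-Y)=e_1(X)$ and $\|X-Y\|\ge\|X\|$ for $X\in T$, which gives $\delta_1(T^+)=\delta_1(T)$. We claim that
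\begin{equation}\label{eq:probe}
\E\sup_{X\in T}|\dprod{\pi(X)}{\pi(Y)}|\ge cW(T)/d.
\end{equation}

By Lemma \ref{lem:sphere}, the left side is at least $cd^{-2}$ times the same expression with Gaussian codes. Average out all but the first $m$ coordinates of the source codes of $Y$, and all but the next $m$ coordinates of its target codes. By Jensen's inequality, the Gaussian expression is at least
\[
\E\sup_X|\dprod{H_1XH_2^T}{H_3\tau H_4^T}|,
\]
where $H_1,H_2\in\R^{m\times n}$ and $H_3,H_4\in\R^{m\times m}$ are independent Gaussian matrices.

Let $O$ be the orthogonal polar factor of $H_3$. Rotation invariance gives $\E[H_3\mid O]=\gamma O$ with $\gamma=\E\|H_3\|_*/m$. Here $\gamma\ge c\sqrt m$, by (G4) and the inequality $(\E\|H_3\|)^2\le\E\|H_3\|_*\,\E\|H_3\|_\op$. Condition on the polar factors of $H_3$ and $H_4$, and absorb them into $H_1$ and $H_2$. The last display is then at least $\gamma^2W(T)/3$, which proves \eqref{eq:probe}.

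If $\delta_2(T)\le1$, then $\E\sup_X\|\pi(X)\|^2\le2$. Since $\E\|\pi(Y)\|^2=1$, Cauchy--Schwarz and \eqref{eq:probe} give $W(T)\le Cd$. This completes part 2.

Finally, since $\dprod XY=0$,
\begin{equation}\label{eq:polar}
2\dprod{\pi(X)}{\pi(Y)}=e_2(X)+e_2(Y)-e_2(X-Y).
\end{equation}
All three arguments lie in $T^+-T^+$ and have norm at most $2$. So \eqref{eq:probe} gives $\delta_2(T^+)\ge c\min\{1,W(T)/d\}\ge c/d$. Part 2 then gives $\delta_1(T)\le C\delta_2(T^+)$, and part 3 follows. \qed

\subsection{Proof of Theorem \ref{thm:JL}}
We may assume the graphs are not all equal. Let $T$ consist of $0$ and their normalized differences, so that $|T|\le N^2$. The vectors in $\mathcal N$ have at most $4\Delta$ nonzero entries. Applying (G2) to the possible supports gives $w(\mathcal N)^2\le C\Delta\log(en/\Delta)$. Hence $D(T)\le CD$ and $\ell\le CD$.

Put $\theta=c_0\epsilon$ for a small constant $c_0$. If the constant in the hypothesis is large enough, Properties \ref{prop:one} and \ref{prop:finite} give \eqref{eq:theta}. Property \ref{prop:one} with $p=c\theta^2d$ and Markov's inequality give $[e_1]_\theta\le\theta$ with probability at least $1-e^{-p}$. By part 1 of Theorem \ref{thm:main}, we then have $[e_2]_\theta\le C\theta\le\epsilon$ with probability at least $1-Ce^{-c\epsilon^2d}$. Evaluating $e_2$ at the normalized differences gives the stated inequalities. \qed
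\end{appendices}
\end{document}
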